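# Lower Bounds for Sparse Finite State Controllers: An Out-Degree Threshold at the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Aberdeen and Baxter train finite state controllers for partially observable Markov decision processes (POMDPs) with only $k=2$ or $3$ successors per internal state and observation. We bound the worst-case cost of this restriction for the long-term average reward, allowing the best possible choice of successors. Fix $n_u\ge2$ actions and $n_o\ge2$ observations. As in their model, internal transitions do not read the action. For $2\le k\le n_u$ and every $N$, there is a POMDP in which $2k^2$ states of out-degree $k+1$ earn almost all the reward, while $N$ states of out-degree $k$ earn almost none. For $n_u<k<n_on_u$, the same gap separates $n$ dense states from $n^{\alpha-\epsilon}$ states of out-degree $k$, for each $\epsilon>0$ and all large $n$, where $\alpha=\log(n_on_u)/\log(k/n_u)$. For every $k>n_u$, $O(n^{\alpha+2})$ states suffice for exact simulation. The threshold is therefore exact, and for $n_u<k<n_on_u$ the exponent is determined to within an additive 2.

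**Keywords:** Partially Observable Markov Decision Processes, Finite State Controllers, Sparsity, Lower Bounds

## 1. Introduction

An agent in a partially observable world may need memory, and a finite state controller (FSC) supplies it through a set of internal states, or I-states. Aberdeen and Baxter (2002) show that the gradient with respect to the FSC's transition parameters vanishes when the I-states are undifferentiated. Their remedy is a large FSC with small out-degree $k$, and they suggest $k=2$ or $k=3$. They note that a sparse graph may exclude good policies, and in their Heaven/Hell experiment they use more I-states than the task needs.

This paper asks how far extra I-states can compensate for sparsity. The sparse controller may have any transition graph and any parameters, chosen with full knowledge of the POMDP. Our lower bounds therefore apply whatever heuristic selects the graph and whatever algorithm trains it.

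Fix $n_u\ge2$ actions and $n_o\ge2$ observations. Write
$$d=n_on_u,\qquad \rho=\frac{k}{n_u},\qquad\text{and, when }k>n_u,\quad \alpha=\frac{\log d}{\log\rho}.$$
The table gives the number of I-states of out-degree $k$ needed to match an $n$-state FSC, in the worst case over finite POMDPs with these alphabets.

| Out-degree | I-states | Result |
|---|---|---|
| $2\le k\le n_u$ | no finite bound, already for $n=2k^2$ | Theorem 4 |
| $n_u<k<d$ | at least $n^{\alpha-o(1)}$ | Theorem 5 |
| $k>n_u$ | at most $O(n^{\alpha+2})$ | Theorem 7 |

The lower bounds hold even if the sparse controller need only earn a small fixed fraction of the dense controller's reward. The upper bound reproduces that reward exactly.

The Pentagon problem used by Aberdeen and Baxter has 4 actions and 28 observations. Over POMDPs with those alphabets, out-degrees 2, 3 and 4 admit no guarantee in terms of $n$. Out-degree 5 admits a polynomial one, whose best exponent lies between 21.1 and 23.2. These figures are worst-case and say nothing about the Pentagon problem itself.

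Section 2 defines the model and converts differences in behaviour into differences in reward. Sections 3 and 4 give the two lower bounds. Section 5 shows that they cannot be improved much. Proofs are in Appendix A.

## 2. Finite State Control of POMDPs

### 2.1 Sparse FSCs

All POMDPs are finite, with observations $\mathcal Y=\{0,\dots,n_o-1\}$ and actions $\mathcal U=\{0,\dots,n_u-1\}$, where $n_o,n_u\ge2$.

An FSC $C$ draws its first I-state from a distribution $\iota$. In I-state $g$, on observing $y$, it moves to $h$ with probability $\omega(h|g,y)$ and then takes action $u$ with probability $\mu(u|h,y)$. We write $\eta(C)$ for its expected long-term average reward.

These are the controllers trained by GAMP and IState-GPOMDP. The policies of Exp-GPOMDP keep a real-valued belief over I-states, and our results do not cover them.

The *out-degree* of $C$ is the largest support size of any $\omega(\cdot|g,y)$. Let $\mathcal C(N,k)$ be the set of all FSCs with at most $N$ I-states and out-degree at most $k$. Neither $\iota$ nor $\mu$ is restricted.

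### 2.2 Mathematical Preliminaries

**Definition 1** *A* transcript *is a pair $(\mathbf y,\mathbf u)\in\mathcal Y^H\times\mathcal U^H$. A* run *is a transcript together with I-states $g_0,\dots,g_H$. Its* weight *is*
$$\iota(g_0)\prod_{t=1}^H\omega(g_t|g_{t-1},y_t)\,\mu(u_t|g_t,y_t).$$
*The* behaviour *$P_C(\mathbf u|\mathbf y)$ is the total weight of the runs with that transcript.*

The probability of a world trajectory is the behaviour multiplied by factors that depend only on the world. FSCs with equal behaviour therefore earn equal reward in every POMDP. We need a quantitative converse.

**Definition 2** *A non-empty set $\mathcal W\subseteq\mathcal Y^H$* resets *$C$ if $C$ has a fixed initial I-state and every word of $\mathcal W$ takes every I-state to it with probability one. Put*
$$\Delta_{\mathcal W}(C,C')=\max_{\mathbf y\in\mathcal W,\ \mathbf u\in\mathcal U^H}|P_C(\mathbf u|\mathbf y)-P_{C'}(\mathbf u|\mathbf y)|.$$

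**Lemma 3** *Suppose that $\mathcal W$ resets $C$, and that $\Delta_{\mathcal W}(C,C')\ge\delta>0$ for all $C'\in\mathcal C(N,k)$. For each $\epsilon\in(0,1/2)$ there is a POMDP with rewards in $\{0,1\}$ in which*
$$\eta(C)\ge1-\epsilon,\qquad \eta(C')\le\epsilon\quad\text{for all }C'\in\mathcal C(N,k).$$
*Its number of states is polynomial in $d^H/(\epsilon\delta)$. Under $C$, the world/I-state chain has a unique stationary distribution.*

Appendix A.1 gives the proof. The world secretly audits the frequency of one transcript and imposes a long penalty if that frequency is wrong. The device is modelled on the review strategies of Radner (1985).

Uniqueness of the stationary distribution makes $\eta$ continuous at $C$. Soft-max controllers can therefore approach the rewards of the good controllers below.

## 3. Out-Degree at Most the Number of Actions

### 3.1 The Checksum Controller

Since $\omega$ does not read the action, an FSC can remember a random action only if the choice is made by an I-state transition. Remembering a choice among $k$ actions uses $k$ branches. We show that one further branch permits behaviour that no number of extra I-states can reproduce.

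Let $2\le k\le n_u$. The *checksum controller* has I-states
$$(a,c,z)\in\{0,\dots,k-1\}^2\times\{0,1\}.$$
It starts at $(0,0,0)$ and always takes action $a$. Its transitions are as follows.

- On observation 0, it draws a new $a$ uniformly and adds it to $c$ modulo $k$. If the new $a$ equals $z$, it flips $z$ with probability $1/2$.
- On any other observation, it moves from $(a,c,z)$ to $(c,z,0)$.

It has $2k^2$ I-states and out-degree $k+1$.

**Theorem 4** *Let $2\le k\le n_u$, $N\ge1$ and $\epsilon\in(0,1/2)$. There is a finite POMDP with rewards in $\{0,1\}$ in which the checksum controller earns at least $1-\epsilon$ and every FSC in $\mathcal C(N,k)$ earns at most $\epsilon$.*

In an imitator of out-degree $k$, a typical action sequence has only boundedly many I-state trajectories. Such sequences can then have only polynomially many different probabilities, whereas the bit $z$ requires exponentially many. Appendix A.2 makes this precise. The proof uses compactness and gives no bound on the size of the POMDP.

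### 3.2 Related Work

Hellman and Cover (1971) showed that randomised transitions can save an unbounded amount of memory in hypothesis testing. Main and Randour (2022) classify finite-memory strategies with visible actions by whether their initialisation, outputs and updates are randomised. Both works compare deterministic updates with random ones. Theorem 4 separates successive degrees of random branching.

The POMDP must depend on $N$, because in any fixed finite POMDP deterministic finite-memory strategies approach the optimal long-run average reward (Chatterjee et al., 2022).

## 4. Out-Degree Above the Number of Actions

### 4.1 The Guessing Controller

When $k>n_u$, a controller that remembers its action still has $\rho>1$ branches per action on average. It needs about $\log_\rho n$ steps to accumulate a choice among $n$ alternatives. There are $d^{\log_\rho n}=n^\alpha$ histories of that length. The next theorem shows that the cost of storing them cannot in general be avoided.

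**Theorem 5** *Fix $n_u<k<n_on_u$ and $\epsilon\in(0,1/2)$. For every sufficiently large $n$ there is a POMDP with rewards in $\{0,1\}$ in which*

1. *some FSC with at most $n$ I-states earns at least $1-\epsilon$;*
2. *every FSC with out-degree at most $k$ and at most $n^{\alpha-\epsilon}$ I-states earns at most $\epsilon$.*

*The POMDP has $n^{O(1)}$ states, with an exponent depending on $k,n_u,n_o,\epsilon$.*

In the construction, the observations repeatedly ask for a parity of a recent window of history. The dense controller guesses each query in advance and accumulates only that parity. It answers if its guess was right and passes otherwise. On every history, it has some chance of answering all the queries.

An imitator must do the same. An I-state from which it can answer many different queries nearly determines the window, so most histories never visit such a state. Every other I-state commits to a short list of queries, and making these commitments repeatedly needs more branches than are available. The proof is in Appendix A.3.

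### 4.2 Controllers That Read Their Action

Other formulations let the transition $\omega(h|g,u,y)$ depend on the previous action. The threshold in Theorem 4 relies on the absence of this dependence. The polynomial lower bound does not.

**Corollary 6** *Fix $2\le k<n_o$. The conclusion of Theorem 5 holds, with $\alpha=\log d/\log k$, against action-dependent FSCs having at most $k$ successors for each triple $(g,u,y)$.*

**Proof** Record the current action in the I-state. This gives an FSC of Section 2.1 with the same behaviour, $n_u$ times as many I-states, and out-degree at most $kn_u$. Apply Theorem 5 with $kn_u$ and $\epsilon/2$. ■

### 4.3 Related Work

Hansen (2008) observed that bounded policy iteration produces sparse action-dependent controllers on standard benchmarks. Corollary 6 limits any worst-case analogue for the average reward. Kutay et al. (2026) prove lower bounds on discounted loss in terms of memory size, without restricting out-degree. We know of no earlier lower bound for POMDP controllers whose exponent depends on the out-degree in this way.

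Our proof uses cut-and-paste arguments from communication complexity (Kushilevitz and Nisan, 1997) and the erasure list-decodability of random linear codes (Guruswami, 2003). We prove the versions we need.

## 5. Tightness of the Lower Bounds

**Theorem 7** *Fix $k>n_u$. Every FSC with $n$ I-states has the same behaviour, on transcripts of all lengths, as an FSC with out-degree at most $k$ and $O(n^{\alpha+2})$ I-states. The implied constant depends only on $k,n_u,n_o$.*

The simulator works in blocks. It stores the original I-state at the start of the block, the history since then, and a random index. Spare branches enlarge the range of the index by a factor close to $\rho$ at each step. At the end of the block, the index is spent on sampling the next original I-state, by a variant of the alias method of Walker (1977).

The main difficulty is to achieve growth rate $\rho$ for every action, even when $\rho<2$ and the action probabilities are very unequal. Appendix A.4 does this with a variational argument related to matrix scaling (Sinkhorn, 1964).

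## 6. Future Work

We have not closed the additive gap of 2 between the exponents, and Theorem 5 does not cover $k\ge n_on_u$. The graph in Theorem 7 depends on the controller being simulated. It would be useful to know whether one polynomial-size graph of out-degree $n_u+1$, fixed before training, can serve all $n$-state controllers. Our POMDPs also have long time scales, so better guarantees may hold for rapidly mixing or discounted problems.

## 7. Conclusion

For the controllers of Aberdeen and Baxter, extra I-states can compensate for sparsity, uniformly over POMDPs, exactly when the out-degree exceeds the number of actions. Above that threshold the cost is polynomial. For $n_u<k<n_on_u$, its exponent lies between $\alpha$ and $\alpha+2$.

## Appendix A. Proofs

### A.1 Proof of Lemma 3

**Proof** In an *episode*, the world draws $\mathbf y\in\mathcal W$ uniformly and displays it, whatever the actions. There are $Z=|\mathcal W|n_u^H\le d^H$ possible transcripts. Write $\bar P_C(\mathbf y,\mathbf u)=P_C(\mathbf u|\mathbf y)/|\mathcal W|$, and set
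$$\kappa=\frac{\delta}{2|\mathcal W|},\qquad K=\left\lceil\frac{2Z}{\epsilon}\right\rceil,\qquad T=\left\lceil\frac{2}{\kappa^2}\ln\frac{2K}{\epsilon}\right\rceil.$$

The world performs repeated *trials*. In each it secretly draws a uniform transcript $e$ and plays $T$ episodes, paying reward 1 at every step. Let $f(e)$ be the fraction of these episodes with transcript $e$. The trial *fails* if $|f(e)-\bar P_C(e)|\ge\kappa$. After a failure, the world plays $KT$ episodes with reward 0 before starting the next trial.

The world state stores $e$, the current word, the position within it, a match flag and two counters. This gives the stated size bound.

Under $C$, the episodes are independent with law $\bar P_C$. By the Azuma–Hoeffding inequality, a trial fails with probability at most $2\exp(-T\kappa^2/2)\le\epsilon/K$. Hence $\eta(C)\ge1/(1+\epsilon)\ge1-\epsilon$. From any joint state, a later trial begins with $C$ reset and with a fresh secret and word. Some joint state is therefore accessible from all others, so the stationary distribution is unique.

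Now take $C'\in\mathcal C(N,k)$ and condition on everything before a trial. Let $G_1,\dots,G_T$ be its I-states at the starts of the episodes. Let $\bar P_g$ be the law of an episode started at $g$. The Azuma–Hoeffding inequality and a union bound show that, with probability at least $1-Z\epsilon/K\ge1/2$,
$$\left|f(e')-\frac1T\sum_{j=1}^T\bar P_{G_j}(e')\right|<\kappa\quad\text{for every transcript }e'.\tag{1}$$

The average in (1) equals $\bar P_{C''}(e')$, where $C''$ is $C'$ started from the empirical distribution of the $G_j$. Since $C''\in\mathcal C(N,k)$, this average differs from $\bar P_C(e')$ by at least $2\kappa$ for some $e'$. When (1) holds, the trial fails if that $e'$ is the secret.

The secret is independent of the trial's observations, actions and I-states. Each trial therefore fails with conditional probability at least $1/(2Z)$. By the strong law for bounded martingale differences, the lower limiting fraction of failed trials is at least $1/(2Z)$ almost surely. Thus
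$$\eta(C')\le\frac1{1+K/(2Z)}\le\epsilon.\qquad■$$

### A.2 Proof of Theorem 4

**Proof** Let $C$ be the checksum controller, and let $\mathcal W$ consist of the single word $0^m111$. This word resets $C$. The actions are a uniform word $v\in\{0,\dots,k-1\}^m$, followed by its sum modulo $k$, the bit $z$, and 0.

Let $\xi(v)$ be the probability that the reported bit is 1, given $v$. It is computed from the initial value 0 by reading $v$. Symbol 0 applies $\xi\mapsto(1+\xi)/2$, symbol 1 applies $\xi\mapsto\xi/2$, and other symbols do nothing.

Identifying the symbols 0 and 1 divides the words into $(k-1)^m$ classes. Within a class, the binary digits of $\xi(v)$ determine $v$. Hence
$$\text{each value of }\xi\text{ is taken by at most }(k-1)^m\text{ words.}\tag{2}$$

Suppose that $C'\in\mathcal C(N,k)$ has $\Delta_{\mathcal W}(C,C')=0$. At most $Nk^{m+3}$ of its I-state trajectories have positive probability. Given such a trajectory, the actions are independent. If one of the first $m$ actions had two possible values, two transcripts differing only there would both have positive probability. The checksum forbids this, so each trajectory determines $v$.

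It follows that at least $k^m/2$ words $v$ have at most $B=2Nk^3$ trajectories each. For each of these words, $k^{-m}\xi(v)$ is the probability of one transcript, and so is a sum of at most $B$ run weights.

The tables $\iota,\omega,\mu$ of $C'$ have at most $E=N+N^2n_o+Nd$ entries. A run weight is a monomial in these entries with all exponents at most $m+3$. Run weights thus take at most $(m+4)^E$ values. By (2),
$$\tfrac12k^m\le(k-1)^m\left(1+(m+4)^E\right)^B.$$
Since $B$ and $E$ do not depend on $m$, we can fix $m$ so that this is false. Then $\Delta_{\mathcal W}(C,C')>0$ throughout $\mathcal C(N,k)$.

After padding controllers to exactly $N$ I-states, $\mathcal C(N,k)$ is a finite union of products of closed simplices. It is therefore compact, and the continuous function $\Delta_{\mathcal W}(C,\cdot)$ has a positive minimum on it. Lemma 3 completes the proof. ■

### A.3 Proof of Theorem 5

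**Lemma 8** *Let $\mathcal X$ be a set of size $D$, let $\Lambda\ge1$ be an integer, and put $\ell=\Lambda^2+1$. There is a map $c:\mathcal X\to\mathbb F_2^\Lambda$ such that prescribing $\langle c(x),W\rangle$ for any $\ell$ distinct elements $x$ leaves at most $2D$ possible vectors $W\in\mathbb F_2^\Lambda$.*

**Proof** Choose the $c(x)$ independently and uniformly. A fixed subspace with fewer than $2^\Lambda/(2D)$ elements contains $\ell$ of them with probability at most $D^\ell(2D)^{-\ell}=2^{-\ell}$. There are at most $2^{\Lambda^2}$ subspaces. With probability at least $1/2$, therefore, every $\ell$ of the vectors span at least $2^\Lambda/(2D)$ elements. The corresponding linear systems have at most $2D$ solutions. ■

#### A.3.1 The Dense Controller

By hypothesis $1<\rho<n_o$. Choose a real $\sigma\in(\rho,n_o)$ and positive integers $r,J$ such that
$$\frac{r\log d-\log\sigma}{(r+1)\log\sigma}>\alpha-\epsilon,\qquad (\sigma/\rho)^J>(d\rho)^r.\tag{3}$$
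To do so, take $\sigma$ near $\rho$, then $r$ large, then $J$ large. These are constants from now on. For a large integer $b$, put
$$s=\left\lceil\frac{b\log\sigma}{\log n_o}\right\rceil\le b,\qquad D=n_o^s\in[\sigma^b,n_o\sigma^b],\qquad m=(r+J)(b+3).$$

An episode has $r+J$ *rounds*. Each consists of $b$ *data steps* with arbitrary observations and three *reply steps* with observation 0. The rounds are followed by the observation suffix $10^{m+1}$. Let $\mathcal W$ be the set of all such observation words. Their length is $H=2m+2$.

Let $w_j\in(\mathcal Y\times\mathcal U)^b$ record the data steps of round $j$, and let $\mathbf w=(w_1,\dots,w_{r+J})$. For $j>r$:

- the *query* $x_j\in\mathcal Y^s$ consists of the first $s$ observations of round $j$;
- the *window* is $W_j=(w_{j-r},\dots,w_{j-1})$.

Encode windows symbol by symbol as vectors in $\mathbb F_2^\Lambda$, where $\Lambda=rb\lceil\log_2d\rceil$. Take $c$ and $\ell$ from Lemma 8 with $\mathcal X=\mathcal Y^s$. The *correct answer* in round $j$ is $\langle c(x_j),W_j\rangle$.

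The controller $C$ acts as follows.

1. At each data step it chooses a uniform action through its I-state transition.
2. At the first step of round $j\le J$, it also draws an independent uniform guess $\hat x_{j+r}\in\mathcal Y^s$. Over rounds $j,\dots,j+r-1$ it accumulates the bit $\langle c(\hat x_{j+r}),W_{j+r}\rangle$.
3. Its first reply in each round is the sum of that round's data actions modulo $n_u$.
4. If $j>r$ and $\hat x_j=x_j$, its other two replies in round $j$ are 1 and the accumulated bit. Otherwise it *passes* by replying $0,0$. It then discards that round's guess, if there is one.
5. It takes action 0 throughout the suffix. In every I-state it counts consecutive zero observations. When the count reaches $m+1$, it returns to its initial I-state, where the count is 0.

By rule 5, $\mathcal W$ resets $C$, and no early reset occurs in an episode begun in the initial I-state.

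The controller stores at most $r+1$ guesses with one bit each, and two counters of range $O(b)$. It also stores its action, the checksum, and a flag for comparing a guess with a query. It therefore has at most $K_0b^2\sigma^{b(r+1)}$ I-states, for a constant $K_0$.

Call a transcript *illegal* if some checksum is wrong, or if in some round $j>r$ the second reply is 1 and the third is not the correct answer. Illegal transcripts have probability zero under $C$.

Each $\mathbf w$ has one *perfect* transcript, produced when all $J$ guesses are right. Given its observations, it has probability
$$p_0=n_u^{-b(r+J)}D^{-J}.$$

#### A.3.2 No Small Sparse Controller Is Close

Put
$$N=\left\lfloor\frac{d^{rb}}{4JD}\right\rfloor,\qquad\tau=\frac{p_0}{2Nk^H},\qquad\delta=\tau^2.$$
Suppose that some $C'\in\mathcal C(N,k)$ has $\Delta_{\mathcal W}(C,C')<\delta$. We derive a contradiction for large $b$.

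Each perfect transcript has probability at least $p_0/2$ under $C'$, and has at most $Nk^H$ runs of positive weight. For each $\mathbf w$, fix one of these runs, $\gamma(\mathbf w)$, of weight at least $\tau$. All factors of a weight are at most 1, so any sub-product of its factors is also at least $\tau$. On the other hand,
$$\text{no illegal transcript with observations in }\mathcal W\text{ has a run of weight at least }\tau^2.\tag{4}$$

*Step 1: the observations and the I-states $g_0,\dots,g_m$ of $\gamma(\mathbf w)$ determine $\mathbf w$.*

Suppose that $\gamma(\mathbf w)$ and $\gamma(\mathbf w')$ share these but differ in some data action. Replace that single action in $\gamma(\mathbf w)$ by its value in $\gamma(\mathbf w')$. The new factor $\mu$ occurs in $\gamma(\mathbf w')$, so the new run has weight at least $\tau^2$. One of its checksums is wrong, contradicting (4).

*Step 2: at least half the runs commit to short lists of queries.*

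For $j>r$ and an I-state $g$, let
$$X_{j,g}=\{x_j(\mathbf w):\gamma(\mathbf w)\text{ enters round }j\text{ in I-state }g\}.$$
Call $(j,g)$ *rich* if $|X_{j,g}|\ge\ell$.

Suppose that $\gamma(\mathbf w)$ and $\gamma(\mathbf w')$ both enter round $j$ in $g$. Follow the first run up to that point and the second thereafter. The resulting run has observations in $\mathcal W$ and weight at least $\tau^2$. By (4), its answer in round $j$ is correct, which means that
$$\langle c(x_j(\mathbf w')),W_j(\mathbf w)\rangle=\langle c(x_j(\mathbf w')),W_j(\mathbf w')\rangle.$$

Thus the windows of all runs through $(j,g)$ agree on every query in $X_{j,g}$. If $(j,g)$ is rich, Lemma 8 allows at most $2D$ such windows. Each value of $W_j$ occurs in a fraction $d^{-rb}$ of the sequences $\mathbf w$. The fraction of sequences whose run meets any rich pair is therefore at most
$$JN\cdot2D\,d^{-rb}\le\tfrac12.$$

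*Step 3: there are too few such runs.*

Consider the sequences whose runs meet no rich pair. By Step 1, we may count them by choosing observations and I-states in time order.

There are at most $N$ initial I-states, and at most $k$ choices at each of the $m$ transitions. Each of the first $r$ rounds has $n_o^b$ possible observation sequences. In each later round, the entering I-state leaves fewer than $\ell$ queries, and hence at most $n_o^b\ell/D$ observation sequences. So
$$\tfrac12d^{b(r+J)}\le N\,k^m\,n_o^{b(r+J)}(\ell/D)^J.$$
Using $N\le d^{rb}$, $D\ge\sigma^b$ and $k=\rho n_u$, we obtain
$$1\le2k^{3(r+J)}\,\ell^J\left[(d\rho)^r(\rho/\sigma)^J\right]^b.$$
Here $\ell=O(b^2)$, and the bracket is less than 1 by (3). This is a contradiction for all large $b$.

#### A.3.3 Choice of Block Length

Given $n$, take the largest $b$ with $K_0b^2\sigma^{b(r+1)}\le n$. As $n\to\infty$,
$$\log n\sim b(r+1)\log\sigma,\qquad\log N\sim b(r\log d-\log\sigma).$$
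By (3), $N\ge n^{\alpha-\epsilon}$ for large $n$. Now apply Lemma 3. Both $H$ and $\log(1/\delta)$ are $O(b)=O(\log n)$, so the POMDP has $n^{O(1)}$ states. ■

### A.4 Proof of Theorem 7

A *pool* is a probability vector with positive entries. Its *spread* is the ratio of its largest entry to its smallest.

**Lemma 9** *Let $k>n_u$. There are constants $c_0,M_*$, depending only on $k$ and $n_u$, with the following property. Let $q$ be a pool with $M\ge M_*$ entries and spread $R\le2k$, and let $p$ be a distribution on $\mathcal U$. Then there are pools $q^u$, $u\in\mathcal U$, and an assignment of a parent $i$ to each pair $(u,j)$ indexing an entry $q^u_j$, such that:*

1. *each $i$ has at most $k$ children, and $q_i$ is the sum of $p_uq^u_j$ over its children $(u,j)$;*
2. *the size of each $q^u$ lies between $(1-c_0/\sqrt M)\rho M$ and $(1+c_0/\sqrt M)\rho M$;*
3. *the spread of each $q^u$ is at most $(1+c_0/\sqrt M)\max(R,k)$.*

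**Proof** We may assume that every $p_u>0$. The general case follows by taking a convergent subsequence, since there are finitely many parent assignments and conditions 2 and 3 keep the entries of $q^u$ away from zero.

We cut each $q_i$ into $k$ pieces labelled by actions, so that the pieces labelled $u$ have total mass $p_u$. Normalising those pieces gives $q^u$.

*Choosing the labels.* An entry of *type* $v\in\mathcal U$ receives
$$a_{vu}=1+(k-n_u)\mathbf 1[u=v]$$
pieces labelled $u$. Thus $\sum_ua_{vu}=k$ and $1\le a_{vu}\le k$. Fix a list of $M$ types in which each type occurs $\lfloor M/n_u\rfloor$ or $\lceil M/n_u\rceil$ times.

For $\lambda\in(0,\infty)^{\mathcal U}$, put $S_v=\sum_ua_{vu}\lambda_u$. The $S_v$ are within a factor $k$ of one another. Define
$$\Psi(\lambda)=\max_\pi\sum_iq_i\log S_{\pi(i)}-\sum_up_u\log\lambda_u,$$
where $\pi$ ranges over the rearrangements of the list.

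The function $\Psi$ is invariant under scaling of $\lambda$. On the open simplex its first term is bounded, while $-\sum_up_u\log\lambda_u$ tends to infinity at the boundary. So $\Psi$ has a minimiser, which we fix.

At a minimum of a maximum of finitely many smooth functions, zero is a convex combination of the active gradients. Differentiating in $\log\lambda_u$ therefore gives a distribution over maximising rearrangements $\pi$ with
$$\mathbb E\sum_i\frac{q_i\,a_{\pi(i)u}\lambda_u}{S_{\pi(i)}}=p_u\quad\text{for all }u.\tag{5}$$
Independently for each $i$, draw $\pi$ from this distribution and give $i$ the type $v_i=\pi(i)$. Put $\theta_i=q_i/S_{v_i}$, and give mass $\theta_i\lambda_u$ to each piece of $i$ labelled $u$. The pieces of $i$ then sum to $q_i$.

*The spread.* Suppose $q_i>q_j$. By the rearrangement inequality, every maximiser assigns the largest values of $S$ in the list to the indices $\{l:q_l\ge q_i\}$. Hence $S_{v_i}\ge S_{v_j}$, even if $i$ and $j$ used different maximisers. This gives $\theta_i/\theta_j\in[1/k,R]$. If $q_i=q_j$, then $\theta_i/\theta_j\in[1/k,k]$. The pieces with any one label thus have spread at most $\max(R,k)$.

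*The totals.* Let $\tilde p_u$ and $M_u$ be the total mass and the number of pieces labelled $u$. By (5), $\tilde p_u$ is a sum of $M$ independent terms and has mean $p_u$. All possible values of these terms are within a factor $2k^3$ of one another. Each term is therefore at most $2k^3p_u/M$, and the variance is at most $2k^3p_u^2/M$.

The count $M_u$ has mean within $k$ of $\rho M$ and variance at most $k^2M$. By Chebyshev's inequality, for a suitable constant $c_1$ and $\zeta=c_1/\sqrt M$, some outcome satisfies
$$|\tilde p_u/p_u-1|\le\zeta,\qquad|M_u/(\rho M)-1|\le\zeta\qquad\text{for all }u.$$
Fix this outcome, and take $M_*$ large enough that $\zeta\le1/2$.

*Making the masses exact.* Multiply every piece by $1-\zeta$. The deficits $e_u=p_u-(1-\zeta)\tilde p_u$ lie in $[0,2\zeta p_u]$ and sum to $\zeta$. For each $i$ and $u$, add $q_ie_u$ to one piece of $i$ labelled $u$. Now the pieces of $i$ sum to $q_i$, and those labelled $u$ sum to $p_u$.

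Before the addition, there were at most $kM$ pieces labelled $u$, with total mass at least $p_u/4$ and spread at most $2k$. Each had mass at least $p_u/(8k^2M)$. The addition is at most $4k\zeta p_u/M$, so it multiplies the spread by at most $1+32k^3\zeta$. ■

**Lemma 10** *Let $q$ be a pool with entries at most $1/B$, and let $p$ be a distribution on at most $B$ points. There is a stochastic matrix $A$, with at most two non-zero entries per row, such that $qA=p$.*

**Proof** Treat $q$ as supplies and $p$ as demands, and allocate the supplies in decreasing order. Just before allocating $q_i$, let $B'$ be the number of unmet demands and $S$ their total. We maintain $S\ge(B'-1)q_i$, which holds initially.

If $B'=1$, send all remaining supplies to that demand. Otherwise, the smallest and largest unmet demands sum to at least $S/(B'-1)\ge q_i$. Send as much of $q_i$ as possible to the smallest, and the rest to the largest.

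If the smallest is met, then $B'$ falls by at least one while $S$ falls by $q_i$. If it is not met, then $S>B'q_i$ held before the allocation. In both cases the invariant persists, since $q_{i+1}\le q_i$. Dividing the allocations of each supply by its size gives $A$. ■

**Proof of Theorem 7** Let $C$ have $n$ I-states. For $w\in(\mathcal Y\times\mathcal U)^t$, let $P_g(w,h)$ be the probability that $C$, started at $g$ and shown the observations of $w$, takes the actions of $w$ and ends at $h$. Put $P_g(w)=\sum_hP_g(w,h)$ and
$$L=\lceil\log_\rho(4kn_un)\rceil.$$
Choose a constant integer $M_0\ge M_*$ such that
$$(1-c_0/\sqrt{M_0})\rho\ge\sqrt\rho,\qquad\sum_{t\ge0}\frac{c_0}{\sqrt{M_0\rho^{t/2}}}\le\frac12.\tag{6}$$

We define a pool $q^{g,w}$ whenever $|w|\le L$ and $P_g(w)>0$. For the empty word it is uniform on $M_0$ points. Given $q^{g,w}$ with $|w|<L$ and an observation $y$, obtain the pools $q^{g,w(y,u)}$ from Lemma 9 with
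$$p_u=P_g(w(y,u))/P_g(w).$$

By induction and (6), a pool at depth $t$ has at least $M_0\rho^{t/2}$ entries, and the accumulated error factors of Lemma 9 lie between $1/2$ and $e^{1/2}<2$. Its spread is therefore at most $2k$, so the lemma continues to apply. Its size lies between $M_0\rho^t/2$ and $2M_0\rho^t$.

The simulator has I-states $(g,w,i,u)$, where $i$ indexes $q^{g,w}$ and $u$ is the action taken in that I-state. It starts with $g\sim\iota$, $w$ empty and $i$ uniform. On observation $y$ it moves as follows.

- If $|w|<L$, it moves to $(g,w(y,u'),j,u')$ with probability $p_{u'}q_j^{g,w(y,u')}/q_i^{g,w}$, for each child $(u',j)$ of $i$ with $p_{u'}>0$. There are at most $k$ successors.
- If $|w|=L$, it moves to an I-state $(h,\emptyset,j,u')$, using row $i$ of the matrix of Lemma 10. The pool is $q^{g,w}$, and the target probability of $(h,j,u')$ is $P_g(w(y,u'),h)/(M_0P_g(w))$. There are at most two successors.

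Lemma 10 applies because there are at most $nn_uM_0$ targets, and each pool entry at depth $L$ is at most $4k/(M_0\rho^L)\le1/(nn_uM_0)$.

Start a block at $g$ with a uniform index. By induction on $|w|\le L$, the probability of taking the actions of $w$ and reaching index $i$ is $P_g(w)q_i^{g,w}$. For $|w|=L+1$, the probability of taking those actions and starting the next block at $h$ with index $j$ is then $P_g(w,h)/M_0$.

Each block thus has the same joint law of actions and final original I-state as under $C$, and it leaves an independent uniform index. Induction over blocks shows that the behaviours agree at all lengths. The number of I-states is at most
$$\sum_{t=0}^L2nn_uM_0(d\rho)^t=O(n^{\alpha+2}).\qquad■$$
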